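\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\allowdisplaybreaks

\title{\LARGE\bf Trust Meets List Decoding: Limits and Algorithms for
Multi-Hypothesis Testing with a Malicious Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fusion Center (FC) receives one report and one noisy trust value from
each of $N$ robots, most of which may be malicious. We determine what
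trust values achieve when there are arbitrarily many hypotheses and each
robot has only a partial view. The trust values are independent, hidden
from the attackers, and drawn from two fixed, known, distinct
distributions with the same finite support. A fixed fraction below one
half of the legitimate robots may err. We show that, for every sensing
system, the number of correct legitimate reports that the FC needs is of
order $g^*+k+\sqrt N$. Here $k$ is the largest number of robots that can
confuse two hypotheses, and $g^*$ is an explicit function of the
list-decoding sizes of the system. When $g^*$ dominates the other two
terms, the minimax error probability drops from one to zero at
$(1+o(1))g^*$. For the worst system the requirement has order
$\sqrt N+k^{3/4}N^{1/4}$, up to a factor $\sqrt{\log(eN/k)}$, compared
with $(N+k)/2$ without trust. Trust also removes a computational barrier.
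Suppose that the reports are rational polyhedra in $\mathbb R^d$ with at
most $R$ inequalities each, and that the legitimate ones have a common
point. We give a polynomial-time algorithm that, with high probability,
finds a state consistent with all but $O(d^2\sqrt{N\log(NR)})$ legitimate
robots, however many robots are malicious. Without trust this task is
NP-hard even when $1\%$ are malicious.
\end{abstract}

\section{Introduction}

Consider a team of robots that report their observations to a
\emph{Fusion Center} (FC), which must infer the state of the environment.
An unknown set of the robots is malicious. In a Sybil attack this set may
contain nearly the whole team, and the reports alone cannot reveal the
truth. The FC can, however, often extract a noisy indication of each
sender's legitimacy from a physical signal such as a wireless fingerprint.
Cavorsi, Akg\"un, Yemini, Goldsmith, and Gil \cite{source} showed that one
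such \emph{trust value} per robot lets the FC decide a binary event
despite a malicious majority.

In that model all legitimate robots observe the same event. The tasks that
motivate it, including tracking and mapping, have many possible states,
and a single robot can distinguish only some of them. Two barriers are
known for such tasks. The first concerns redundancy: if $k$ of the $N$
robots can confuse two states, then more than $(N+k)/2$ reports must be
correct. For linear systems this is the condition of $2f$-sparse
observability against $f$ attackers \cite{fawzi,mao}. The second concerns
computation: reconstructing a state from corrupted linear measurements is
NP-hard \cite{mao}. We ask \emph{what remains of these two barriers when
the FC has one trust value per robot.}

Throughout, the trust values are independent, unseen by the attackers, and
governed by fixed known distributions with a common finite support. The
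attackers may collude and may know everything else.

Our main result replaces the redundancy barrier by a formula that applies
to every sensing system. Let $L(s)$ be the largest number of hypotheses
that can each agree with at least $s$ entries of one report vector. Let
$p_1$ and $p_0$ be the trust distributions of legitimate and malicious
robots, and write $p_u=(1-u)p_0+up_1$. With $D$ denoting the
Kullback--Leibler divergence, define
\begin{align}
I(g,s)&=s\,D(p_{g/s}\|p_0),\qquad 0\le g\le s,\label{eq:I}\\
g^*&=\max_{1\le s\le N}\max\{g\in[0,s]:I(g,s)\le\log L(s)\}.
\label{eq:gstar}
\end{align}
The quantity $I(g,s)$ measures the evidence left in the trust values by
$g$ legitimate robots hidden among $s$ robots. Assume that at most a fixed
fraction below one half of the legitimate robots err.
Theorem~\ref{thm:main} shows that the number of correct legitimate reports
needed is of order $g^*+k+\sqrt N$. It equals $(1+o(1))g^*$ when
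$g^*\gg k+\sqrt N$. One rule, the \emph{Supported Count Test} (SCT),
attains this limit without knowing the number of attackers.

This formula has two consequences for worst-case systems. First, the
hardest system with a given $k$ needs order $\sqrt N+k^{3/4}N^{1/4}$
correct legitimate reports, up to a factor $\sqrt{\log(eN/k)}$
(Theorem~\ref{thm:law}). Second, suppose that $k/N\to\kappa$ and that
legitimate robots do not err. Then every informative trust value, however
weak, raises the tolerable malicious proportion from $(1-\kappa)/2$ to at
least $1-\sqrt\kappa$. No larger proportion holds for all systems and all
trust qualities (Theorem~\ref{thm:weak}).

The SCT examines hypotheses one at a time. For states in $\mathbb R^d$ we
give a second method, which runs in polynomial time when the reports are
polyhedra and the legitimate ones contain the true state
(Theorem~\ref{thm:ellipsoid}). Its output violates
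$\widetilde O(d^2\sqrt N)$ legitimate reports, where $\widetilde O$ hides
logarithmic factors. It needs no randomness or conditioning assumption on
the measurements. For noiseless linear systems it recovers the state under
$(f+\widetilde O(d^2\sqrt N))$-sparse observability, while even an FC that
knows the attackers needs $f$-sparse observability. Without trust, the
bound on violated reports is NP-hard to achieve
(Proposition~\ref{prop:hard}).

\section{Related Works}

The closest work is \cite{source}, from which we take the trust model. It
analyzes a rule that discards distrusted robots and gives an efficient
generalized likelihood ratio test, both for two hypotheses. Trust values
have also been used for consensus \cite{yemini}, and the survey
\cite{survey} lists quantifying the resilience they provide as a central
challenge. Byzantine detection without trust is studied in
\cite{marano,chen}, and with authenticated interaction in \cite{mallick}.
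For linear systems without sufficient redundancy, \cite{tan} works with
the whole set of plausible states.

Computing a list of candidates and then selecting one with side
information is an established idea. In \cite{guruswami} the side
information is a hash of the message, and in \cite{charikar} it is a
verified sample. The positive part of Theorem~\ref{thm:weak} follows this
pattern. Our side information only gives noisy hints about which positions
are corrupted, so the attackers can dilute it by agreeing with the truth.
This is why all list sizes $L(s)$ enter \eqref{eq:gstar}. Related coding
results use soft information for Reed--Solomon codes \cite{koetter} or
assume random error values \cite{rudra}. We use the Johnson bound
\cite{johnson}, and our extremal systems adapt the known argument for its
tightness \cite{grs}.

Once the reports are fixed, the FC searches a family of sets for one with
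unusual trust values. Scan statistics and second-moment bounds for such
searches are developed in \cite{addario}, and the scale $\sqrt N$ is
familiar from mixture detection \cite{donoho}. Our strong converse uses
the change of measure of channel coding \cite{verdu}. To our knowledge,
the characterization \eqref{eq:gstar} and the exponent $3/4$ are new.

Our second algorithm uses signed weights that cancel label noise in
expectation, as in \cite{kearns,natarajan}. It is inspired by
noise-tolerant algorithms for learning halfspaces \cite{blum,cohen}. Noisy
advice is also known to improve approximation guarantees for hard graph
problems \cite{cohenaddad,aamand}. Here the advice concerns which of a set
of arbitrary linear constraints are valid.

\section{Problem Formulation}

There are $N\ge2$ robots and a set $\Theta$ of at least two hypotheses,
possibly infinite. Robot $i$ sends a report $y_i$, and
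$\by=(y_1,\dots,y_N)$.

\begin{definition}[Sensing system]
A \emph{sensing system} specifies a nonempty set $\cY_i(\theta)$ of
correct readings for each robot $i$ and each $\theta\in\Theta$. The
\emph{agreement set} of $\theta$ is
$F_\theta=F_\theta(\by)=\{i:y_i\in\cY_i(\theta)\}$. The \emph{overlap} and
the \emph{list profile} of the system are
\begin{align*}
k&=\max_{\theta\ne\theta'}
 |\{i:\cY_i(\theta)\cap\cY_i(\theta')\ne\emptyset\}|,\\
L(s)&=\sup_{\by}|\{\theta:|F_\theta(\by)|\ge s\}|,\qquad s=1,\dots,N.
\end{align*}
\end{definition}

Thus $|F_\theta\cap F_{\theta'}|\le k$ for $\theta\neq\theta'$, and
$1\le L(s)\le\infty$. Binary detection has $\Theta=\{0,1\}$,
$\cY_i(\theta)=\{\theta\}$, and $k=0$. A linear system has
$\Theta=\mathbb R^d$ and $\cY_i(x)=\{H_ix\}$, where $H_i$ may be the
observability matrix of robot $i$. It is \emph{$f$-sparse observable} if
any $N-f$ robots determine $x$, that is, if $k<N-f$. Sets $\cY_i(\theta)$
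with several elements describe bounded noise.

\begin{definition}[Scenario]
A \emph{scenario} consists of a true hypothesis $\theta$, a set $\cL$ of
legitimate robots, and a report vector $\by$. Fix $\rho\in[0,1)$. The
scenario is \emph{$n$-admissible} if
\[
|\cL\cap F_\theta|\ge n\quad\text{and}\quad
|\cL\setminus F_\theta|\le\rho\,|\cL\cap F_\theta|.
\]
Robots outside $\cL$ are malicious, and their reports are unrestricted.
\end{definition}

\begin{assumption}\label{as:trust}
Given the scenario, the trust values $\alpha_1,\dots,\alpha_N$ are
independent. They have distribution $p_1$ on $\cL$ and $p_0$ elsewhere.
These distributions are distinct, strictly positive on a finite set
$\mathcal A$, and known to the FC.
\end{assumption}

Assumption~\ref{as:trust} is in force for the rest of the paper. It
expresses that the reports are chosen without knowledge of the trust
values.

Our upper bounds also cover random sensor errors. Suppose that legitimate
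robots err independently with probability at most $\eta<1/2$, as in
\cite{source}, and fix $\eta'\in(\eta,1/2)$. By Hoeffding's inequality,
the scenario is admissible with $n=\lceil(1-\eta')|\cL|\rceil$ and
$\rho=\eta'/(1-\eta')$, except with probability
$e^{-2(\eta'-\eta)^2|\cL|}$.

\subsection{The objective of the FC}

The FC knows the sensing system and observes the reports and trust values.
Let $\Pe(n)$ be the infimum, over randomized decision rules, of the
worst-case error probability over $n$-admissible scenarios. Fix
$\delta\in(0,1/3)$. Let $n^*$ be the least $n\in\{1,\dots,N\}$ with
$\Pe(n)\le\delta$, and set $n^*=N+1$ if there is none.

Without trust values, reliable decisions are possible exactly when
$2n>N+k$. Under this condition only one agreement set can have $n$
elements. If it fails, a pair of hypotheses attaining the overlap can both
agree with $n$ entries of the same report vector.

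\begin{problem}\label{pr:one}
Determine $n^*$ for an arbitrary sensing system, and find a rule that
attains it without knowing the number of malicious robots.
\end{problem}

\begin{problem}\label{pr:two}
When the reports are linear constraints on a state in $\mathbb R^d$, find
in polynomial time a state consistent with almost all legitimate robots.
\end{problem}

Logarithms are natural. The positive constants $c$ and $C$ may change from
line to line. They depend only on $p_0,p_1,\rho,\delta$ and, where it
appears, $\varepsilon$. They never depend on $N$ or on the sensing system.
We write $\E_0,\E_1$ for expectations under $p_0,p_1$, and set
\begin{equation}\label{eq:w}
\Lambda=\frac{p_1}{p_0},\qquad \chi^2=\E_0(\Lambda-1)^2,\qquad
w=\frac{\Lambda-1}{\chi^2}.
\end{equation}
Then $\E_0w=0$ and $\E_1w=1$.

\section{Supported Count Test}

This section addresses Problem~\ref{pr:one}. The SCT estimates how many
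legitimate robots agree with each hypothesis. It makes no decision about
any individual robot.

\subsection{Supported Count Test Algorithm}

Let $\ell_u=\log(p_u/p_0)$. For a set $F$ of $s$ robots and a real number
$g\in(0,s]$, define
\begin{equation}\label{eq:Z}
Z(F,g)=\sum_{i\in F}\ell_{g/s}(\alpha_i)-I(g,s).
\end{equation}
We say that $F$ \emph{supports} $g$ if $Z(F,g)\ge0$. This means that the
log-likelihood ratio reaches the mean it would have if $F$ contained $g$
legitimate robots. Algorithm~\ref{alg:sct} chooses the hypothesis whose
agreement set supports the largest count. It does not use $n$, $\rho$,
$k$, or $L$.

\begin{algorithm}[h]
\caption{Supported Count Test\\
Input: reports, trust values, $p_0$, $p_1$\\ Output: a hypothesis}
\label{alg:sct}
\begin{algorithmic}[1]
\ForAll{$\theta\in\Theta$}
\State Let $\hat g(\theta)$ be the largest
$g\in\{\sqrt N,2\sqrt N,\dots\}$ with $g\le|F_\theta|$ that $F_\theta$
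supports, or $0$ if there is none.
\EndFor
\State Return a maximizer of $\hat g$.
\end{algorithmic}
\end{algorithm}

\subsection{Error Bounds for the Supported Count Test}

Put $b=\frac12\|p_1-p_0\|_1^2$ and
$B=\max_a|\Lambda(a)-1|/\min\{1,\Lambda(a)\}$. Differentiating in $u$
gives $|\ell_u|\le Bu$ for $u\in[0,1]$. Pinsker's inequality and the bound
of $D$ by the chi-square divergence give
\begin{equation}\label{eq:quad}
b\,g^2/s\le I(g,s)\le\chi^2g^2/s.
\end{equation}
Since $I(\cdot,s)$ is convex and vanishes at zero,
\begin{equation}\label{eq:convex}
I(g',s)\le(g'/g)\,I(g,s),\qquad 0<g'\le g\le s.
\end{equation}
For independent trust values with any distributions, Hoeffding's
inequality gives, for $Z=Z(F,g)$ and $x\ge0$,
\begin{equation}\label{eq:hoeff}
\Pr(\pm(Z-\E Z)\ge x)\le\exp\Big(-\frac{s x^2}{2B^2g^2}\Big).
\end{equation}

We first consider a single set.

\begin{lemma}\label{lem:single}
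Let $F$ contain $s$ robots, of which $j$ are legitimate. Let $0<g\le s$
and $c_0=b^2/(2B^2)$.
\begin{enumerate}
\item If $j\ge g$, then $\Pr(Z(F,g)<0)\le e^{-c_0(j-g)^2/N}$.
\item If $j\le g$, then $\Pr(Z(F,g)\ge0)\le e^{-c_0(j-g)^2/N}$.
\item For every $j$,
\[
\Pr(Z(F,g)\ge0)\le\exp\Big(-\Big(1-\frac{Bj}{bg}\Big)I(g,s)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=g/s$. Because $I(g,s)=g\E_1\ell_u+(s-g)\E_0\ell_u$, we have
$\E Z=(j-g)(\E_1\ell_u-\E_0\ell_u)$. Also,
\[
u(\E_1\ell_u-\E_0\ell_u)=D(p_u\|p_0)+D(p_0\|p_u)\ge bu^2.
\]
The first two claims follow from \eqref{eq:hoeff} with $x=|j-g|bg/s$ and
$s\le N$. For the third, note that $\E_0e^{\ell_u}=1$ and
$\E_1e^{\ell_u}\le e^{Bu}$. Markov's inequality bounds the probability by
$\exp(-I(g,s)+jBg/s)$, and we apply \eqref{eq:quad}.
\end{proof}

The third bound retains almost the full exponent $I(g,s)$ if $F$ has few
legitimate robots. The next lemma will show that all but a bounded number
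of false hypotheses have this property.

\begin{lemma}[Johnson bound \cite{johnson}]\label{lem:johnson}
Consider subsets of a $U$-element set, each with at least $s$ elements,
whose pairwise intersections have at most $k$ elements. If $s^2>kU$, there
are at most $Us/(s^2-kU)$ of them. If also $s^2\ge2kU$, there are at most
$2U/s$.
\end{lemma}
\begin{proof}
The first bound decreases in $s$, so we may take $s$ to be an integer.
Take $K$ of the sets and trim each to size $s$. If element $i$ lies in
$d_i$ of them, then $(Ks)^2/U\le\sum_id_i^2\le Ks+K^2k$. Rearranging gives
both claims.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $\varepsilon\in(0,1)$ there are $c,C$ such that, if
\[
n\ge(1+\varepsilon)g^*+C(k+\sqrt N),
\]
the SCT errs with probability at most $e^{-cn^2/N}$ in every
$n$-admissible scenario.
\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1/4)$ so small that
\begin{align}
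\rho+\gamma&\le(1-\gamma)(1-2\gamma),\label{eq:g1}\\
(1-2\gamma)(1+\varepsilon)&>1+\varepsilon/2,\label{eq:g2}\\
(1-\gamma-2\gamma B/b)(1+\varepsilon/2)&\ge1+\varepsilon/4.\label{eq:g3}
\end{align}
Fix a scenario with true hypothesis $\theta$, and let
$m=|\cL\cap F_\theta|\ge n$. Taking $C\ge4/\gamma^2$ ensures that
$k\le\gamma^2m/4$ and $\sqrt N\le\gamma m$. Let $g_0$ be the largest
multiple of $\sqrt N$ not exceeding $(1-\gamma)m$. By \eqref{eq:g2},
\begin{equation}\label{eq:g0}
g_0\ge(1-2\gamma)m\ge m/2,\qquad g_0>(1+\varepsilon/2)g^*.
\end{equation}
By Lemma~\ref{lem:single}, $F_\theta$ supports $g_0$ except with
probability $e^{-c_0\gamma^2m^2/N}$. It remains to bound the probability
that a false hypothesis supports a multiple $g\ge g_0$ of $\sqrt N$. Fix
such a $g$. For $\theta'\ne\theta$ write $j=|\cL\cap F_{\theta'}|$.

\emph{Case 1: $j\ge\gamma m$.} Since $|\cL|\le2m$, we have
$(\gamma m)^2\ge2k|\cL|$. Lemma~\ref{lem:johnson}, applied inside $\cL$,
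shows that there are at most $4/\gamma$ such hypotheses. By admissibility,
\eqref{eq:g1}, and \eqref{eq:g0}, each of them satisfies
\[
j\le k+\rho m\le(\gamma+\rho)m\le(1-\gamma)g.
\]
By the second part of Lemma~\ref{lem:single}, their total contribution is
at most $(4/\gamma)e^{-c_0\gamma^2g^2/N}$.

\emph{Case 2: $j<\gamma m$.} Let $g'=g/(1+\varepsilon/2)$, which exceeds
$g^*$. For every integer $s\in[g,N]$, \eqref{eq:convex} and
\eqref{eq:gstar} give
\begin{equation}\label{eq:beats}
I(g,s)\ge(1+\tfrac\varepsilon2)I(g',s)>(1+\tfrac\varepsilon2)\log L(s).
\end{equation}
In particular, only finitely many hypotheses have agreement at least $g$.
Order those that belong to this case by agreement size,
$s_1\ge s_2\ge\cdots$. Then $L(s_q)\ge q$. Since $j\le2\gamma g$, the
third part of Lemma~\ref{lem:single}, with \eqref{eq:g3},
\eqref{eq:beats}, and \eqref{eq:quad}, shows that the $q$th of them
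supports $g$ with probability at most
\[
e^{-(1-2\gamma B/b)I(g,s_q)}\le
q^{-(1+\varepsilon/4)}e^{-\gamma bg^2/N}.
\]
The sum over $q$ is at most $(1+4/\varepsilon)e^{-\gamma bg^2/N}$.

Finally, sum both cases over $g=g_0+i\sqrt N$ for $i\ge0$, using
$g^2/N\ge m^2/(4N)+i^2$. The error probability is at most
$C'e^{-c'm^2/N}$, where $c',C'$ do not depend on $C$. Increasing $C$
absorbs the prefactor.
\end{proof}

\subsection{Analyzing the Limits of All Decision Rules}

We now show that no rule works appreciably below $g^*$. The attackers
complete the legitimate reports to a vector that agrees with many
hypotheses.

\begin{lemma}\label{lem:converse}
If $t>0$ and $1\le n\le g^*-t\sqrt N$, then $\Pe(n)\ge1-3e^{-ct^2}$.
\end{lemma}
\begin{proof}
Let $s$ attain the maximum in \eqref{eq:gstar}, and put
$K=\lceil e^{I(g^*,s)}\rceil\le L(s)$. Fix $\by$ and $K$ hypotheses that
each agree with at least $s$ of its entries. For each of them choose
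$S_\theta\subseteq F_\theta$ of size $s$. Let $g=g^*-t\sqrt N/2$.

Draw $\theta$ uniformly from these hypotheses. Form $\cL$ by including
each element of $S_\theta$ independently with probability $g/s$. The
scenario is $n$-admissible unless $|\cL|<n$, which has probability at most
$e^{-t^2/2}$ by Hoeffding's inequality.

Given $\theta$, the trust values are independent, with distribution
$p_{g/s}$ on $S_\theta$ and $p_0$ elsewhere. Their density with respect to
$p_0^{\otimes N}$ is $e^{Z+I(g,s)}$, where $Z=Z(S_\theta,g)$ has
conditional mean zero. The reports do not depend on $\theta$, and under
$p_0^{\otimes N}$ the probabilities of the $K$ decisions sum to at most
one. Hence every rule satisfies, for $x\geq0$,
\begin{equation}\label{eq:vh}
\Pr(\text{correct})\le\Pr(Z>x)+e^{I(g,s)+x}/K.
\end{equation}
Take $x=bt\sqrt Ng^*/(4s)$. By \eqref{eq:convex} and \eqref{eq:quad},
\[
I(g^*,s)-I(g,s)\ge(1-g/g^*)\,b(g^*)^2/s=2x.
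\]
The last term of \eqref{eq:vh} is therefore at most
$e^{-x}\le e^{-bt^2/4}$, since $g^*\ge t\sqrt N$. By \eqref{eq:hoeff}, the
first term is at most $e^{-b^2t^2/(32B^2)}$. Subtracting the probability
of an inadmissible scenario completes the proof.
\end{proof}

For the other two terms we use a standard estimate. If $S$ is a fixed
$n$-subset of a $U$-element set, $S'$ is a uniformly random one, and
$z\ge1$, then
\begin{equation}\label{eq:mgf}
\E z^{|S\cap S'|}=\sum_{T\subseteq S}(z-1)^{|T|}\Pr(T\subseteq S')
\le e^{(z-1)n^2/U},
\end{equation}
because $\Pr(T\subseteq S')\le(n/U)^{|T|}$.

\begin{lemma}\label{lem:two}
If $1\le n\le k$, then $\Pe(n)\ge1/2$. There is $c>0$ such that
$\Pe(n)\ge1/3$ whenever $1\le n\le c\sqrt N$.
\end{lemma}
\begin{proof}
For the first claim, take two hypotheses that attain the overlap. Let
$\cL$ be the $k$ robots that can confuse them, with reports that are
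correct for both. The observations then have the same distribution under
both hypotheses.

For the second, fix two hypotheses and two disjoint sets of
$U=\lfloor N/2\rfloor\ge N/3$ robots. Let the reports on each set be
correct for the corresponding hypothesis. Let $\cL$ be a uniform
$n$-subset of the set belonging to the true one. Under either hypothesis,
the density of the trust values with respect to $p_0^{\otimes N}$ has
second moment $\E(1+\chi^2)^{|S\cap S'|}$. By \eqref{eq:mgf}, this is at
most $e^{3\chi^2c^2}\le10/9$ for small $c$. Both distributions are thus
within total variation $1/6$ of $p_0^{\otimes N}$, and the average error
probability is at least $1/3$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:trust}, for every $\varepsilon\in(0,1)$ there are
$c,C$ such that every sensing system satisfies
\begin{align*}
n^*&\ge\max\{g^*-C\sqrt N,\ k,\ c\sqrt N\},\\
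n^*&\le(1+\varepsilon)g^*+C(k+\sqrt N).
\end{align*}
The SCT attains the upper bound. In particular,
$n^*\asymp g^*+k+\sqrt N$.

Moreover, fix $p_0,p_1,\rho$ and consider a sequence of systems with
$k+\sqrt N=o(g^*)$. Then $\Pe(n)\to1$ if $n\le(1-\varepsilon)g^*$, and the
worst-case error probability of the SCT tends to zero if
$n\ge(1+\varepsilon)g^*$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:two} and from
Lemma~\ref{lem:converse} with a large constant $t$. The upper bound
follows from Lemma~\ref{lem:upper}, with $C$ so large that
$e^{-cC^2}\le\delta$. If no $n\le N$ meets the condition of that lemma, it
follows from $n^*\le N+1$ after increasing $C$. For the last statement,
apply Lemma~\ref{lem:converse} with $t=\varepsilon g^*/\sqrt N$ and
Lemma~\ref{lem:upper} with $\varepsilon/2$.
\end{proof}

\subsection{The Hardest and the Easiest Sensing Systems}

Theorem~\ref{thm:main} reduces the study of resilience to counting lists.
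Large lists arise in a simple localization task in which robots have blind
spots.

\begin{lemma}\label{lem:blind}
Let $\xi\in(0,1)$, and let $k,s\in\{1,\dots,N\}$ satisfy $s^2\le\xi kN$.
Some system with overlap at most $k$ has
$\log L(s)\ge k(\xi-1-\log\xi)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:mgf} with $z=1/\xi$ and Markov's inequality. A uniform set
of $s$ robots meets a fixed one in more than $k$ elements with probability
at most $q=e^{-k(\xi-1-\log\xi)}<1$. We can therefore greedily choose
$K=\lceil1/q\rceil$ sets $S_1,\dots,S_K$ of size $s$ whose pairwise
intersections have size at most $k$.

Let a target occupy a cell $\theta\in\{1,\dots,K\}$. The robots in
$S_\theta$ cannot see this cell and read $0$. The others read $\theta$.
The overlap is at most $k$, and the all-zero report vector shows that
$L(s)\ge K$.
\end{proof}

\begin{theorem}\label{thm:law}
Let $1\le k\le N$. Under Assumption~\ref{as:trust}, every system with
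overlap at most $k$ satisfies
\[
n^*\le C\Big(\sqrt N+k^{3/4}N^{1/4}\sqrt{\log(eN/k)}\Big).
\]
Some such system satisfies $n^*\ge c(\sqrt N+k^{3/4}N^{1/4})$.
\end{theorem}
\begin{proof}
Let $s$ attain the maximum in \eqref{eq:gstar}. Then $g^*\le s$, and
$b(g^*)^2\le s\log L(s)$ by \eqref{eq:quad}. If $s\le k$, then $g^*\le k$.
If $s^2\ge2kN$, then Lemma~\ref{lem:johnson} gives
$s\log L(s)\le s\log(2N/s)\le N$. In the remaining case
$k<s<\sqrt{2kN}$. Any $k+1$ robots lie in at most one agreement set, so
$L(s)\le\binom N{k+1}$ and
\[
s\log L(s)\le\sqrt{2kN}\cdot2k\log(eN/k).
\]
Theorem~\ref{thm:main} now gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:blind} with $\xi=1/2$ and
$s=\lfloor\sqrt{kN/2}\rfloor$. Then $\log L(s)\ge k/6$, and
\eqref{eq:quad} gives
\[
g^*\ge\min\big\{s,\sqrt{sk/(6\chi^2)}\big\}\ge ck^{3/4}N^{1/4}.
\]
The claim follows from $n^*\ge c(g^*+\sqrt N)$.
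\end{proof}

For $N^{1/3}\ll k\ll N$ these systems have $g^*\gg k+\sqrt N$, so they
exhibit the sharp transition of Theorem~\ref{thm:main}. The upper bound
also shows that, for $k\le N^{1/3}/\log N$, any number of hypotheses can
be tested with the same order of legitimate robots as two. At the other
extreme, some natural systems meet the universal lower bound $k+\sqrt N$.

\begin{corollary}
Let $\Theta$ be the real polynomials of degree less than $d$, where
$1\le d\le N$, and let each robot read the value at its own location on
the line. For almost every choice of the locations,
$n^*\asymp d+\sqrt N$.
\end{corollary}
\begin{proof}
Here $k=d-1$. By \cite[Theorem~1.4]{bgm}, for generic locations and every
integer $K\ge1$, at most $K$ polynomials agree with a given vector in at
least $d+(N-d)/(K+1)$ entries. Taking $K=\lfloor2N/s\rfloor$ gives
$L(s)\le2N/s$ for $s\ge2d$. As in the preceding proof,
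$g^*\le\max\{2d,\sqrt{N/b}\}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Behavior as the Quality of the Trust Values Decreases}

When $k$ is proportional to $N$, Theorem~\ref{thm:main} does not locate
the critical proportion of legitimate robots. We can locate it exactly in
the limit of weak trust. Consider a sequence of systems with $N\to\infty$
and $k/N\to\kappa<1$, and define
\begin{align*}
\sigma^*&=\inf\{\sigma\in(0,1]:\log L(\lceil\sigma N\rceil)=o(N)\},\\
\kappa_\rho&=\min\{\kappa/(1-\rho),\ (1+\kappa)/2\}.
\end{align*}

\begin{theorem}\label{thm:weak}
Let $\lambda\in(0,1)$ and $n=\lceil\lambda N\rceil$. Let $p_0,p_1$ be
fixed and satisfy Assumption~\ref{as:trust}.
\begin{enumerate}
\item If $\lambda>\max\{\sigma^*,\kappa_\rho\}$, then $\Pe(n)\to0$.
\item If $\lambda<\max\{\sigma^*,\kappa_\rho\}$, then
$\limsup\Pe(n)\ge1/2$ whenever $D(p_1\|p_0)$ is sufficiently small.
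\item Always $\sigma^*\le\sqrt\kappa$. For each
$\sigma\in(0,\sqrt\kappa)$, there are systems with overlap at most
$\kappa N$ and $\log L(\lceil\sigma N\rceil)=\Omega(N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, the FC lists the hypotheses with agreement at least
$n$. This list contains the truth and has size $e^{o(N)}$. If
$\lambda>(1+\kappa)/2$, it has one element for large $N$. Otherwise
$(1-\rho)\lambda>\kappa$, and the FC returns the member that maximizes
$\sum_{i\in F_\theta}w(\alpha_i)$. By \eqref{eq:w}, this sum has mean
$|\cL\cap F_\theta|$. The mean of the true hypothesis exceeds that of any
other by at least $(1-\rho)n-k=\Omega(N)$. Hoeffding's inequality and a
union bound finish the argument.

For the second claim, suppose first that $\lambda<\sigma<\sigma^*$, and
let $s=\lceil\sigma N\rceil$. There is $d_0>0$ with $\log L(s)\ge d_0N$
for infinitely many $N$. If $D(p_1\|p_0)\le d_0$, then
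$I(s,s)\le\log L(s)$ for these $N$, so $g^*\ge\sigma N$.
Lemma~\ref{lem:converse} gives $\limsup\Pe(n)=1$.

Suppose instead that $\lambda<\kappa_\rho$. For large $N$ we have
$n-k\le\rho n$ and $2n-k\le N$. By Lemma~\ref{lem:two} we may assume
$n>k$. Take $\theta,\theta'$ attaining the overlap. Let $\cL$ consist of
$k$ robots whose reports are correct for both, $n-k$ whose reports are
correct only for $\theta$, and $n-k$ whose reports are correct only for
$\theta'$. The same $\cL$ and $\by$ are admissible under both hypotheses,
so $\Pe(n)\ge1/2$.

The third claim follows from Lemma~\ref{lem:johnson} and from
Lemma~\ref{lem:blind} with $\xi\in(\sigma^2/\kappa,1)$.
\end{proof}

For $\rho=0$, any informative trust value therefore tolerates every
malicious proportion below $1-\sqrt\kappa$. Every larger proportion
defeats sufficiently weak trust on some system. At $\kappa=0.04$, for
example, this limit is $80\%$, compared with $48\%$ without trust.

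\section{Trust-Weighted Ellipsoid Method}

This section addresses Problem~\ref{pr:two}. We identify the report of
robot $i$ with the set $K_i\subseteq\mathbb R^d$ of states for which it is
correct. We assume that $K_i$ is given by at most $R$ rational
inequalities $h^\top x\le\beta$, and that every legitimate $K_i$ contains
the true state. This covers linear measurements that are exact, quantized,
or subject to bounded noise. We also take $p_0,p_1$ to be rational.
Inequalities with $h=0$ are vacuous for legitimate robots and are deleted.

\subsection{Trust-Weighted Ellipsoid Algorithm}

The usual ellipsoid method cuts along one violated inequality. The FC
cannot do so, because any particular inequality may be malicious. We
instead add up one quadratic inequality per legitimate robot. The trust
values estimate this sum without identifying its terms.

We use the standard size bounds of linear programming
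\cite[Chapters~10 and~13]{schrijver}. One can compute an integer $\nu$,
polynomial in the input length, such that all normals satisfy
$\|h\|\le2^\nu$ and every subsystem of the inequalities has two
properties. First, if it is solvable, it has a solution of norm at most
$2^\nu$. Second, if it is solvable after $2^{-\nu}$ is added to each
right-hand side, it was already solvable. Let $K_i'$ be $K_i$ relaxed in
this way. Then $\bigcap_{i\in\cL}K_i'$ contains a ball $\mathcal B$ of
radius $2^{-2\nu}$ that lies within distance $2^{\nu+1}$ of the origin.

Consider an ellipsoid $\{x+Az:\|z\|\le1\}$ with $A$ invertible. If
$x\in K_i'$, set $u_i=0$. Otherwise set $u_i=A^\top h/\|A^\top h\|$, where
$h$ is the normal of the first inequality of $K_i'$ that $x$ violates. Let
$t_i=\mathbf 1\{i\in\cL\}$ and
\[
G=\sum_it_iu_iu_i^\top,\qquad v=\sum_it_iu_i,\qquad V=\operatorname{tr}G.
\]
Thus $V$ counts the legitimate robots with $x\notin K_i'$. Define
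$\hat G,\hat v,\hat V$ by replacing $t_i$ with $w(\alpha_i)$. The
algorithm reuses the same trust values at every step, so these estimates
must be accurate for all ellipsoids at once.

\begin{lemma}\label{lem:uniform}
Let $\tau=\lceil Cd\sqrt{N\log(NR)}\rceil$ with $C$ sufficiently large.
With probability at least $1-1/N$, every $x$ and every invertible $A$
satisfy
\begin{equation}\label{eq:dev}
\max\{\|\hat G-G\|_{\mathrm{op}},\ \|\hat v-v\|,\ |\hat V-V|\}\le\tau.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to bound $|\sum_i(w(\alpha_i)-t_i)\phi_i|$ uniformly over $x$,
$A$, and unit vectors $z$, for the three choices $\phi_i=(u_i^\top z)^2$,
$\phi_i=u_i^\top z$, and $\phi_i=\|u_i\|^2$. For each inequality
$(h,\beta)$ and each $q\in\{0,\dots,N\}$, consider
\begin{gather*}
h^\top x-\beta-2^{-\nu},\qquad h^\top Az,\\
(h^\top Az)^2-(q/N)^2\|A^\top h\|^2.
\end{gather*}
These are at most $P=NR(N+3)$ polynomials of degree at most four in the
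$d^2+2d$ variables $(x,A,z)$. Any $P$ real polynomials of degree at most
four in $p$ variables realize at most $(CP)^p$ sign patterns in
$\{-,0,+\}^P$ \cite{warren,pollack}. Ours therefore realize
$\exp(O(d^2\log(NR)))$ patterns.

A pattern determines which inequalities are violated, and it determines
each $u_i^\top z$ to within $1/N$. Hence it determines each $\phi_i$ to
within $2/N$, and each of the three sums to within a constant. Choose one
triple $(x,A,z)$ for every pattern that occurs with $A$ invertible and
$\|z\|=1$. This choice depends only on the reports. For a chosen triple,
the summands are independent, bounded, and centered. Hoeffding's
inequality and a union bound over the patterns prove the claim.
\end{proof}

The next lemma shows that the ellipsoid can be shrunk whenever its center
violates many legitimate reports.

\begin{lemma}\label{lem:cut}
Suppose that \eqref{eq:dev} holds and that $\hat V\ge16d\tau$. Let
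$\mu=1/(8d)$, $M=\mu\hat G/\hat V$, $a=\mu\hat v/\hat V$, and
\begin{equation}\label{eq:cut}
\mathcal E=\{z:z^\top(I_d+M)z+a^\top z\le1+\mu^2\}.
\end{equation}
Then $\mathcal E$ contains every $z$ with $\|z\|\le1$ and
$x+Az\in\bigcap_{i\in\cL}K_i'$. It is an ellipsoid with semi-axes in
$[1/2,2]$, and its volume is at most $e^{-1/(32d)}$ times that of the unit
ball.
\end{lemma}
\begin{proof}
For such a point $z$ and every $i\in\cL$, we have $-1\le u_i^\top z\le0$,
so $(u_i^\top z)^2+u_i^\top z\le0$. Summing gives
$z^\top Gz+v^\top z\le0$. By \eqref{eq:dev},
\[
z^\top Mz+a^\top z\le2\mu\tau/\hat V\le\mu^2.
\]
Adding $\|z\|^2\le1$ proves the inclusion.

Next, $\|v\|$ and the Frobenius norm $\|G\|_{\mathrm F}$ are at most
$V\le\hat V+\tau$. Hence $\|\hat v\|$ and $\|\hat G\|_{\mathrm F}$ are at
most $\hat V+(1+\sqrt d)\tau\le9\hat V/8$. It follows that
\[
\operatorname{tr}M=\mu,\qquad
\max\{\|M\|_{\mathrm F},\|a\|\}\le9\mu/8\le9/64.
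\]
The inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ gives
$\log\det(I_d+M)\ge\mu-2\mu^2$. Completing the square writes $\mathcal E$
as $(z-z_0)^\top(I_d+M)(z-z_0)\le r^2$, where
\[
1\le r^2=1+\mu^2+\tfrac14a^\top(I_d+M)^{-1}a\le1+2\mu^2.
\]
These bounds give the claim on the semi-axes. Twice the logarithm of the
volume ratio is at most $2d\mu^2-\mu+2\mu^2\le-\mu/2$.
\end{proof}

\begin{algorithm}[h]
\caption{Trust-Weighted Ellipsoid Method\\
Input: $K_1,\dots,K_N$, trust values, $p_0$, $p_1$\\
Output: a state $\hat x$}
\label{alg:ell}
\begin{algorithmic}[1]
\State Set $x=0$ and $A=2^{\nu+1}I_d$.
\While{$\hat V\ge16d\tau$ at the current $(x,A)$}
\State Form $\mathcal E$ by \eqref{eq:cut}.
\State Enclose $\mathcal E$ in an ellipsoid $\{z_1+Tz:\|z\|\le1\}$ with
dyadic $z_1,T$ and at most $e^{1/(64d)}$ times its volume.
\State Set $x\gets x+Az_1$, and then $A\gets AT$.
\EndWhile
\State Return a point of $\bigcap_{i:\,x\in K_i'}K_i$, found by linear
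programming.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ell} returns an arbitrary point if it makes more than
$64d^2(3\nu+1)$ updates, or if $M$ or $a$ violates the norm bounds in the
preceding proof.

\begin{theorem}\label{thm:ellipsoid}
Under Assumption~\ref{as:trust} and the assumptions of this section,
Algorithm~\ref{alg:ell} runs in time polynomial in the input length. For
any number of malicious robots, with probability at least $1-1/N$,
\begin{equation}\label{eq:Delta}
|\{i\in\cL:\hat x\notin K_i\}|\le
\Delta:=\big\lceil Cd^2\sqrt{N\log(NR)}\big\rceil.
\end{equation}
\end{theorem}
\begin{proof}
Assume the event of Lemma~\ref{lem:uniform}. By Lemma~\ref{lem:cut}, every
ellipsoid contains $\mathcal B$, and each update multiplies the volume by
at most $e^{-1/(64d)}$. The initial volume is $2^{d(3\nu+1)}$ times that
of $\mathcal B$, so the loop ends within $64d^2(3\nu+1)$ updates. At that
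point $V\le\hat V+\tau\le17d\tau$. The relaxed inequalities of the robots
with $x\in K_i'$ have the common solution $x$. By the choice of $\nu$,
their original inequalities are solvable too. The returned point therefore
violates at most $V$ legitimate reports.

It remains to bound the precision. The quantities $\hat G$ and $\hat V$
are rational and are computed exactly. It suffices to compute $\hat v$ to
within distance one, since this error is absorbed by the constant in
$\tau$. The semi-axes of $\mathcal E$ lie in $[1/2,2]$. Dilating it by
$1+1/(256d^2)$ and rounding to $O(\log(2d))$ binary places therefore gives
suitable $z_1$ and $T$. The entries of $x$ and $A$ remain dyadic and gain
$O(\log(2d))$ bits per update.
\end{proof}

The factor $\sqrt N$ in \eqref{eq:Delta} is necessary even for $d=1$, by
the proof of Lemma~\ref{lem:two} with reports $\{0\}$ and $\{1\}$.

\begin{corollary}
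Consider a noiseless linear system with rational data and at most $f$
malicious robots. If it is $(f+\Delta)$-sparse observable, then
Algorithm~\ref{alg:ell} returns the true state with probability at least
$1-1/N$.
\end{corollary}
\begin{proof}
By \eqref{eq:Delta}, the output and the true state give the same readings
at $N-f-\Delta$ or more robots, and these robots determine the state.
\end{proof}

The method also tolerates the random sensor errors of \cite{source}.

\begin{corollary}
Let robot $i$ have a fixed rational hyperplane with closed sides $K_{i,0}$
and $K_{i,1}$, and let the true state lie in $K_{i,b_i}$. Suppose that
legitimate robots report $b_i$ with errors that are independent of each
other and of the trust values. Let the false alarm and missed detection
probabilities $P_{\mathrm{FA}},P_{\mathrm{MD}}<1/2$ be known and rational.
With probability at least $1-1/N$, the FC can find in polynomial time a
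point that lies in $K_{i,b_i}$ for all but $O(d^2\sqrt{N\log N})$
legitimate robots. The constant also depends on these two probabilities.
\end{corollary}
\begin{proof}
Let $\psi_1(y)=(y-P_{\mathrm{FA}})/(1-P_{\mathrm{FA}}-P_{\mathrm{MD}})$
and $\psi_0=1-\psi_1$. Run the algorithm on the $2N$ sets $K_{i,j}$ with
weights $w(\alpha_i)\psi_j(y_i)$. In the analysis, regard $K_{i,j}$ as
legitimate when $i\in\cL$ and $j=b_i$. For $i\in\cL$ the weight has mean
$\mathbf 1\{j=b_i\}$. For $i\notin\cL$ it has mean zero given all reports.
In Lemma~\ref{lem:uniform}, group the two terms of each robot. Apply
Hoeffding's inequality to the legitimate robots and, conditionally on the
reports, to the malicious ones. The rest of the proof is unchanged.
\end{proof}

\subsection{Hardness Without Trust}

\begin{proposition}\label{prop:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time
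algorithm without trust values achieves \eqref{eq:Delta} with probability
$2/3$, for any fixed $C$. This holds even if every report is one linear
equation and at least $99\%$ of the robots are legitimate.
\end{proposition}
\begin{proof}
Guruswami and Raghavendra \cite{gr} proved that, for every
$\varepsilon\in(0,1/2)$, it is NP-hard to distinguish two kinds of systems
of linear equations with integer coefficients. In the first, some
assignment satisfies at least a $1-\varepsilon$ fraction of the equations.
In the second, no real assignment satisfies more than an $\varepsilon$
fraction.

Take $\varepsilon=0.01$. Repeat all equations equally often until
$\Delta\le N/4$, which takes polynomially many copies, and give one
equation to each robot. For a system of the first kind, call a robot
legitimate if a fixed optimal assignment satisfies its equation. An output
obeying \eqref{eq:Delta} satisfies at least $0.74N$ equations. This is
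impossible for a system of the second kind, so the algorithm would
distinguish the two.
\end{proof}

The proposition concerns \eqref{eq:Delta} for arbitrary reports. We do not
claim hardness under a promise of sparse observability.

\section{Conclusion}

With one hidden trust value per robot, the number of legitimate robots
that a sensing system needs is determined, up to constants, by its overlap
and its list profile. The leading constant is exact when the list term
dominates. The same trust values make an NP-hard estimation task solvable
in polynomial time.

Three gaps remain. The bounds of Theorem~\ref{thm:law} differ by a factor
$\sqrt{\log(eN/k)}$, which Theorem~\ref{thm:main} reduces to a packing
problem for sets with bounded intersections. For $k$ proportional to $N$,
we have found the exact critical proportion only in the limit of weak
trust. We also do not know whether the factor $d^2$ in \eqref{eq:Delta} is
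needed for efficient estimation. Our guarantees rely on
Assumption~\ref{as:trust} and do not cover attackers who observe or
manipulate their trust values.

\end{document}
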